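# Doubly Robust Functionals Are Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly robust estimator remains consistent when either of two nuisances is misspecified. Whether one exists depends on how the nuisances are chosen. The propensity value of a set-valued treatment policy, for instance, is not doubly robust in the outcome regression and the propensity score, yet it is in another pair. Such pairs have so far been found case by case. We determine their general form, for covariate averages of smooth functionals of the conditional law and finitely many variation independent nuisance functions.

Locally, some estimator is doubly robust if and only if the functional is an eigenvalue of a matrix pencil built from conditional means, with one nuisance determining the right eigenvector and the other the left. With $p$ and $q$ nuisance functions, the functional must be algebraic of degree at most $\binom{p+q}{p}$, and this bound is attained. With two real-valued nuisances there are exactly two nondegenerate families: the known bilinear class and the eigenvalues of $2\times2$ matrices. For discrete data, the existence of suitable nuisances is decidable. For set-policy values, the propensity choice function is the only symmetric choice function that is doubly robust with two real-valued nuisances, while no finite number of nuisances suffices for a probit choice between two offered treatments.

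## 1 Introduction

A set-valued policy offers the clinician a set of treatments, so its value depends on how the clinician chooses from that set. Fuentes-Vicente et al. [1] describe this step by a choice function. Their *propensity choice function* restricts the observed treatment probabilities to the offered set, which makes the value a nonlinear function of the propensity score. Such targets are usually not doubly robust, because a correct outcome regression cannot make up for a wrong propensity score [2]. Theorem 1 of [1] nevertheless provides a doubly robust estimator. It uses different nuisances: the probability of being treated within the set, and the mean outcome of the patients so treated.

This has happened before. The partially linear logistic model has no doubly robust estimating function in its usual nuisances [3], but it has one in other nuisances [4]. A negative result for one pair of nuisances therefore says little about the parameter itself. We ask which parameters are doubly robust for *some* choice of nuisances and *some* estimator.

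**Contributions:** We prove that double robustness is equivalent to an eigenvalue representation (Section 3.1). The theorem allows arbitrary estimators, and shows that consistency under one correct nuisance already implies the product error rate. It yields a sharp algebraic obstruction that applies to all choices of nuisances at once. We then classify the case of two real-valued nuisances (Section 3.2), where a family outside the bilinear class appears. Section 3.3 gives a criterion that refers to the functional alone, and Section 3.4 treats semiparametric models with a constant effect. Section 4 applies these results to choice functions.

**Related work:** Robins et al. [5] identified a class of doubly robust functionals whose influence functions are bilinear in two nuisances. It was enlarged in [6, 7]. Rotnitzky, Smucler and Robins [8] characterized the parameters whose one-step bias is a weighted product of two nuisance errors. That work assumes the product form. We derive a product form from double robustness, and show that it must in general include a denominator.

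Robins and Rotnitzky [3] raised the existence question and gave conditions in terms of tangent spaces. Ying [9] gave necessary and sufficient geometric conditions, and showed that convex nuisance level sets make the influence function doubly robust. We use this last idea in Section 3.3. These conditions test a given parametrization, whereas our theorem describes their solutions. Sufficient conditions for interventions that depend on the observed treatment process appear in [10].

Our passage from estimators to estimating functions uses a mixture argument of the kind in [11, 12, 13]. The classification in Section 3.2 adapts the classical proof that a doubly ruled surface is a plane or a quadric [14]. The count $\binom{p+q}{p}$ is the one in Lovász's exterior algebra argument for set pairs [15]. The product error of the two-sided Rayleigh quotient is standard in numerical analysis [16]. We know of no earlier result showing that this structure is necessary.

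## 2 Background and Notations

We observe $n$ i.i.d. copies of a Euclidean vector $(X,Z)$ with law $P$. Here $X$ contains the covariates. In treatment problems $Z=(A,Y)$, with treatment $A\in\mathcal A=\{1,\dots,K\}$ and outcome $Y$. Let $Q_x$ be the law of $Z$ given $X=x$. The target is
$$\psi(P)=E_P[F(Q_X)]$$
for a known functional $F$. Examples include the average treatment effect, the expected conditional covariance, and the value of offering a fixed set of treatments. A set-valued policy takes finitely many values, so its value is a weighted sum of such targets over strata of $X$.

**The model:** Fix a law $Q_0$ for $Z$, and write $L^\infty=L^\infty(Q_0)$ and $\langle f,s\rangle=E_{Q_0}[fs]$. A *score* is a function $s\in L^\infty$ with $E_{Q_0}[s]=0$. For $0<\rho<1$, let $\mathcal Q_\rho$ be the set of laws $(1+s)Q_0$ with $\|s\|_\infty<\rho$, with the sup-norm distance between scores. The model consists of all $P$ such that $Q_x\in\mathcal Q_\rho$ for every $x$. No smoothness in $x$ is assumed.

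**Definition 1 (Regular functional).** A functional $G$ on $\mathcal Q_\rho$ is *regular* if there is a continuously Fréchet differentiable map $Q\mapsto\dot G_Q\in L^\infty$ such that $E_Q[\dot G_Q]=0$ and
$$G(Q')-G(Q)=E_{Q'}[\dot G_Q]+o(\|Q'-Q\|).$$
We call $\dot G_Q$ its influence function.

Smooth functions of finitely many bounded means are regular, but we do not assume that $F$ has this form.

**The nuisances:** These are two maps $m:\mathcal Q_\rho\to\mathbb R^p$ and $g:\mathcal Q_\rho\to\mathbb R^q$. They define nuisance functions $m(x)=m(Q_x)$ and $g(x)=g(Q_x)$. Their level sets are called *fibers*.

**Assumption 1.** The functional $F$ and the components of $m$ and $g$ are regular *(Regularity)*. The $p+q$ influence functions of $m$ and $g$ at $Q_0$ are linearly independent *(Variation independence)*.

Without variation independence the question is vacuous. Indeed, suppose that $Z$ has finite support. Identify $Q$ with a point of the simplex and $z$ with a vertex, and take $m=g=Q$. For every smooth $F$, the function
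$$F(u)+\int_0^1\nabla F\big(u+t(v-u)\big)^\top(z-u)\,dt$$
has mean $F(Q)$ whenever $u=Q$ or $v=Q$.

We write $u$ and $v$ for candidate values of $m$ and $g$. They range over balls centered at $u_0=m(Q_0)$ and $v_0=g(Q_0)$ that contain $m(\mathcal Q_\rho)$ and $g(\mathcal Q_\rho)$. A property holds *locally* if it holds for some such balls and some $\rho$. Double robustness in a larger model implies local double robustness, so our impossibility results extend to larger models.

## 3 Doubly robust functionals

### 3.1 Eigenvalue representation

**Definition 2 (Eigenvalue representation).** An *eigenvalue representation* of $(F,m,g)$ consists of a bounded matrix-valued function $M(z)$, a constant matrix $N$ of the same size, and continuously differentiable vector-valued maps $\xi(u)$ and $\zeta(v)$. We require that $\zeta(v)^\top N\xi(u)\ne0$ for all $(u,v)$ and that, for every $Q\in\mathcal Q_\rho$,
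$$\big(E_Q[M]-F(Q)N\big)\,\xi(m(Q))=0,\qquad \zeta(g(Q))^\top\big(E_Q[M]-F(Q)N\big)=0.\tag{1}$$

The matrices may be rectangular. We show in Appendix A.3 that the rank of $E_Q[M]-tN$ drops at $t=F(Q)$. Thus $F(Q)$ is an eigenvalue of this pencil in the usual sense.

As in [1], nuisance estimates are learned on independent data and treated as fixed. We write $\|\cdot\|_2$ for the $L_2(P_X)$ norm.

**Theorem 1 (Characterization of double robustness).** *Under Assumption 1, if one of the following properties holds locally, then all of them do.*

*(i) For some nonatomic covariate law $P_X$ and every pair of constants $(u,v)$, some sequence of estimators is consistent for $\psi(P)$ uniformly over the laws in the model that have covariate law $P_X$ and satisfy $m(X)=u$ a.s. or $g(X)=v$ a.s.*

*(ii) There are functions $\phi(\cdot\,;u,v)\in L^\infty$ such that $E_Q[\phi(Z;u,v)]=F(Q)$ whenever $m(Q)=u$ or $g(Q)=v$.*

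*(iii) There are a constant $C$ and an estimator $\hat\psi$ such that, for all $n$, all $P$ in the model and all estimates $\hat m,\hat g$ with values in the two balls,*
$$E_P|\hat\psi-\psi(P)|\le C\big(\|\hat m-m\|_2\,\|\hat g-g\|_2+n^{-1/2}\big).$$

*(iv) The triple $(F,m,g)$ has an eigenvalue representation.*

*In that case $\phi$ is locally unique and equals the Rayleigh quotient*
$$\phi(z;u,v)=\frac{\zeta(v)^\top M(z)\,\xi(u)}{\zeta(v)^\top N\,\xi(u)},\tag{2}$$
*and $\hat\psi=n^{-1}\sum_i\phi(Z_i;\hat m(X_i),\hat g(X_i))$ satisfies (iii). The matrices can be chosen with at most $\binom{p+q+1}{p}$ rows and $\binom{p+q+1}{q}$ columns, and with $\operatorname{rank}N\le\binom{p+q}{p}$.*

The proof is in Appendix A.2. We call $F$ *doubly robust in $(m,g)$* when these properties hold.

Property (i) is a weak requirement: the estimator is arbitrary, $P_X$ is known, and no rate is required. Uniformity is needed because pointwise consistency can be obtained by estimating $Q_x$ nonparametrically and ignoring the supplied nuisances. The proof also shows that (2) is the uncentered influence function. Hence, if the one-step estimator is not doubly robust, no estimator is.

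**Example 1 (Propensity set-policy value).** Let $\mathcal C\subsetneq\mathcal A$ be the offered set and $I=\mathbf 1\{A\in\mathcal C\}$. The target in [1] has $F=m=E_Q[Y\mid I=1]$ and $g=E_Q[I]$. Equation (1) holds with
$$M=\begin{pmatrix}0&1\\ IY&-I\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \xi(u)=\binom1u,\qquad \zeta(v)=\binom1{1/v}.$$
The quotient (2) is $u+I(Y-u)/v$, which gives the AIPW estimator of [1].

The representation restricts $F$ in a way that does not depend on which nuisances were chosen.

**Corollary 1 (Sharp algebraic degree).** *Suppose that $F$ is doubly robust in some pair of nuisances of dimensions $p$ and $q$. Then $F(Q)$ depends locally only on the finitely many means $E_Q[M]$. On every finite-dimensional submodel $Q_\theta=(1+\sum_k\theta_ks_k)Q_0$, there is a nonzero polynomial $R$ such that, for small $\theta$,*
$$R\big(\theta,F(Q_\theta)\big)=0,\qquad \deg_tR(\theta,t)\le\operatorname{rank}N\le\binom{p+q}{p}.$$
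*For all $p,q\ge1$, some doubly robust functional has degree exactly $\binom{p+q}{p}$.*

See Appendix A.3. For example, the average conditional log relative risk and log odds ratio are not doubly robust in any nuisances satisfying Assumption 1, since the logarithm and the logit are transcendental.

### 3.2 Two real-valued nuisances

**Theorem 2 (Classification).** *Let Assumption 1 hold with $p=q=1$, and suppose that the second derivative of $F$ at $Q_0$ is nonzero. Then $F$ is doubly robust in $(m,g)$ if and only if it has, locally, an eigenvalue representation with $2\times2$ matrices. After a one-to-one change of each nuisance,*
$$\phi(z;u,v)=\frac{S_0(z)+uS_1(z)+vS_2(z)+uvS_3(z)}{1+\varepsilon uv},\qquad\varepsilon\in\{0,1\},\tag{3}$$
*for bounded functions $S_0,\dots,S_3$. When $\varepsilon=1$, the functional $F$ is irrational. It then has no doubly robust estimating function that is affine in each of two finite-dimensional nuisances.*

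The proof is in Appendix A.4. The case $\varepsilon=0$ is the bilinear class of [5]. The theorem shows that this class misses exactly one family.

**Example 2 (Average growth rate).** Let $Z=(Z_{jk})$ be a bounded $2\times2$ matrix of offspring counts for two types, with positive means and nonsingular covariance. Let $F(Q)$ be the largest eigenvalue of $E_Q[Z]$, with right eigenvector $(1,m)$ and left eigenvector $(1,g)$. The average growth rate $\psi$ is then doubly robust, with
$$\phi=\frac{Z_{11}+uZ_{12}+vZ_{21}+uvZ_{22}}{1+uv}.$$

### 3.3 Finding the nuisances

Suppose that $Z$ has finite support, so that $F$ is a function on an open subset $\Omega$ of a simplex. Say that $F$ is *doubly ruled at $Q$* if there are two affine subspaces through $Q$ whose directions together span all directions of the simplex, and on each of which $F$ is affine near $Q$.

**Proposition 1.** *Let $F$ be regular on $\Omega$. There exist $Q_0\in\Omega$ and nuisances satisfying Assumption 1 in which $F$ is doubly robust if and only if $\Omega$ contains a ball on which $F$ is semialgebraic and doubly ruled at every point.*

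The proof, in Appendix B.1, constructs the nuisances. When $F$ is given by a semialgebraic formula with rational coefficients, the criterion is a first-order sentence over the reals. It is therefore decidable by the Tarski–Seidenberg theorem [17].

Being algebraic is not sufficient. The functional $(E_Q[Y])^2$ is affine only along directions that fix $E_Q[Y]$, so it fails the criterion.

### 3.4 Models with a constant effect

Many semiparametric models assume that $F(Q_x)$ equals the same parameter for every $x$. For a given parameter value, each $Q_x$ then lies in $\mathcal H=\{Q:F(Q)=F(Q_0)\}$. A doubly robust estimating function for $\mathcal H$ is a family of nonzero functions $U(\cdot\,;u,v)\in L^\infty$ such that $E_Q[U(Z;u,v)]=0$ whenever $Q\in\mathcal H$ and either $m(Q)=u$ or $g(Q)=v$.

**Proposition 2.** *Let $F,m,g$ be regular, with linearly independent influence functions at $Q_0$. Locally, a doubly robust estimating function for $\mathcal H$ exists if and only if there are a bounded matrix $M(z)$ and continuously differentiable maps $\xi,\zeta$ such that $\zeta(v)^\top M\xi(u)\ne0$ in $L^\infty$ for all $(u,v)$, and*
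$$E_Q[M]\,\xi(m(Q))=0,\qquad\zeta(g(Q))^\top E_Q[M]=0\qquad(Q\in\mathcal H).$$
*For the partially linear probit model with binary treatment, binary outcome and nonzero effect, no such nuisances exist.*

See Appendix B.3. The change of nuisances that succeeds for the logistic model [4] thus has no probit counterpart.

## 4 Set-Policy Value Estimation

We return to choice functions. Let $Z=(A,Y)$ with $Y$ bounded, and write $e_a=Q(A=a)$ and $\mu_a=E_Q[Y\mid A=a]$. Assume that $e_a>0$ and $\operatorname{Var}(Y\mid A=a)>0$ under $Q_0$ for every $a$. Fix a nonempty set $\mathcal C\subsetneq\mathcal A$.

Offered $\mathcal C$, the clinician chooses $a$ with probability $\delta_a(e)$. We take $\delta$ to be real-analytic on the open simplex, with $\delta_a=0$ for $a\notin\mathcal C$. The set-policy value (SPV) of [1] corresponds to
$$F(Q)=\sum_{a\in\mathcal C}\delta_a(e)\,\mu_a.$$

Call $\delta$ *symmetric* if permuting the propensities of the treatments in $\mathcal C$ permutes their choice probabilities in the same way.

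Under the *probit choice function*, the clinician maximizes $\nu_a+\eta_a$ over the offered set, where the $\eta_a$ are independent standard normal variables. The utilities $\nu$ are recovered from $e$, up to a common shift, by inverting the choice probabilities on $\mathcal A$ [18]. Gumbel noise in place of normal noise gives the propensity choice function.

**Theorem 3 (Doubly robust choice functions).**

*(i) The SPV is doubly robust in some pair of real-valued nuisances if and only if*
$$\delta_a(e)=k_ae_a+(1-k^\top e)\,\frac{\lambda_ae_a}{\lambda^\top e}\tag{4}$$
*for vectors $k$ and $\lambda$ supported on $\mathcal C$, with $\lambda\ge0$ and $\lambda\neq0$.*

*(ii) The only symmetric choice function of this form is the propensity choice function, $\delta_a(e)=e_a/\sum_{b\in\mathcal C}e_b$ for $a\in\mathcal C$.*

*(iii) If $|\mathcal C|=2$, the probit SPV is not doubly robust in any nuisances satisfying Assumption 1, whatever $p$ and $q$ are.*

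The proof is in Appendix B.4. When $0\le k_a\le1$, formula (4) describes a clinician who keeps the usual choice $a$ with probability $k_a$, and otherwise draws again from a reweighted propensity score.

## 5 Conclusion

With finitely many variation independent nuisance functions, double robustness always has the same source: the functional is an eigenvalue, and the nuisances determine its two eigenvectors. This gives the estimator when one exists, and gives a way to rule out all nuisances when none does. It also shows that the estimator of [1] depends on the particular form of the propensity choice function, since normal noise in the utilities already destroys the property.

Our results are local, and they concern nuisances that are finitely many functionals of $Q_x$. They do not cover nuisances indexed by a continuous treatment or a continuous intermediate variable. The degree in Corollary 1 is unbounded as $q$ grows, so an algebraic conclusion should not be expected there. We also leave open multiple robustness with three or more groups of nuisances.

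## A Details on the eigenvalue representation

### A.1 Preliminaries

Choose scores $s_1,\dots,s_{p+q}$ dual, for $\langle\cdot,\cdot\rangle$, to the components of $(\dot m_{Q_0},\dot g_{Q_0})$. Apply the inverse function theorem in the submodel they span. This gives a $C^2$ family $Q_{u,v}$ with
$$m(Q_{u,v})=u,\qquad g(Q_{u,v})=v,\qquad Q_{u_0,v_0}=Q_0.$$
Set
$$\ell_{u,v}=F(Q_{u,v})+\dot F_{Q_{u,v}}\in L^\infty.$$
This is $C^1$ in $(u,v)$, and $Q\mapsto E_Q[\ell_{u,v}]$ is the first-order Taylor approximation of $F$ at $Q_{u,v}$.

Whenever we shrink neighborhoods, we first shrink the balls so that every $Q_{u,v}$ lies in the original model. We then shrink $\rho$ so that the nuisances take their values in the new balls.

**Lemma 1.** *(a) Let $G,G_1,\dots,G_k$ be regular, with $\dot G_{1,Q},\dots,\dot G_{k,Q}$ linearly independent. If $G$ is constant near $Q$ on the joint level set of $G_1,\dots,G_k$ through $Q$, then $\dot G_Q$ lies in the span of the $\dot G_{i,Q}$.*

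*(b) Suppose that property (ii) holds, and let $Q$ near $Q_0$ have nuisances $(u,v)$. Then $\phi(\cdot\,;u,v)=F(Q)+\dot F_Q=\ell_{u,v}$. For all $(u',v')$ near $(u_0,v_0)$,*
$$\ell_{u,v'}-\ell_{u,v}\in\operatorname{span}(\dot m_Q),\qquad \ell_{u',v}-\ell_{u,v}\in\operatorname{span}(\dot g_Q).\tag{5}$$

*Proof.* (a) Otherwise $(G,G_1,\dots,G_k)$ has a surjective derivative at $Q$. By the inverse function theorem, $G$ can then be varied with all the $G_i$ fixed.

(b) The functional $Q'\mapsto E_{Q'}[\phi(Z;u,v)]-F(Q')$ vanishes on both fibers through $Q$. Its influence function at $Q$ is $\phi-F(Q)-\dot F_Q$. By (a), this lies in $\operatorname{span}(\dot m_Q)\cap\operatorname{span}(\dot g_Q)=\{0\}$. The same argument at $Q_{u,v}$ gives $\phi=\ell_{u,v}$.

The linear functional $Q'\mapsto E_{Q'}[\ell_{u,v'}-\ell_{u,v}]$ vanishes on the fiber $\{m=u\}$. Its influence function at $Q$ is therefore $\ell_{u,v'}-\ell_{u,v}$, and (a) gives the first part of (5). The second part is symmetric. ∎

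### A.2 Proof of Theorem 1

**(iv) implies (iii).** Define $\phi$ by (2). Using both equations in (1),
$$E_Q[\phi(Z;u,v)]-F(Q)=\frac{\big(\zeta(v)-\zeta(g(Q))\big)^\top\big(E_Q[M]-F(Q)N\big)\big(\xi(u)-\xi(m(Q))\big)}{\zeta(v)^\top N\xi(u)}.$$
On small neighborhoods, $\xi$ and $\zeta$ are Lipschitz, the denominator is bounded away from zero, and $\phi$ is bounded. Apply the identity at each $x$ and use the Cauchy–Schwarz inequality. The bias of $\hat\psi$ is then at most a constant times $\|\hat m-m\|_2\|\hat g-g\|_2$. Its variance is $O(1/n)$.

**(iii) implies (i).** Take $\hat m\equiv u$ and $\hat g\equiv v$.

**(i) implies (ii).** Fix $(u,v)$ near $(u_0,v_0)$, and a law $Q'=(1+s')Q_0\in\mathcal Q_\rho$ with $m(Q')=u$ or $g(Q')=v$. We show that $E_{Q'}[\ell_{u,v}]=F(Q')$.

Let $\mathbb A$ be the finite-dimensional affine space of measures $(1+s)Q_0$ with $s\in\operatorname{span}(s_1,\dots,s_{p+q},s')$. Let $\mathcal F_1=\{m=u\}$ and $\mathcal F_2=\{g=v\}$ be the two fibers within $\mathbb A\cap\mathcal Q_\rho$. The derivative of $(m,g)$ on $\mathbb A$ is onto at $Q_{u,v}$. Hence both fibers are manifolds near this common point, and their tangent spaces together span the directions of $\mathbb A$.

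*Step 1: mixtures.* Let $\pi$ and $\pi'$ be finitely supported probability measures, each carried by $\mathcal F_1$ or by $\mathcal F_2$. Suppose that they have the same mixture $\bar Q=\int Q\,d\pi=\int Q\,d\pi'$. We claim that $\int F\,d\pi=\int F\,d\pi'$.

Fix $\eta>0$. Choose $n$ so that the estimator errs by more than $\eta$ with probability at most $1/4$ under every law in (i). Split the covariate space into $J$ cells of equal probability, and give each cell a conditional law drawn independently from $\pi$. Every resulting $P$ is one of the laws in (i), and $\psi(P)\to\int F\,d\pi$ in probability as $J\to\infty$.

Given that the $n$ covariates fall in distinct cells, the $Z_i$ are independent with law $\bar Q$. The law of the sample, averaged over the assignments, is thus within $n^2/J$ of $(P_X\otimes\bar Q)^n$ in total variation. Let $J\to\infty$. Under $(P_X\otimes\bar Q)^n$, the estimator is within $2\eta$ of $\int F\,d\pi$ with probability at least $3/4$. The same holds for $\pi'$. The two integrals therefore differ by at most $4\eta$, which proves the claim.

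*Step 2: a common affine extension.* By Step 1, the rule $L_i(\int Q\,d\pi)=\int F\,d\pi$ defines an affine function on the convex hull of $\mathcal F_i$, and hence on its affine hull. Moreover, $L_1=L_2$ on the intersection of the two convex hulls.

The relative interiors of these convex hulls meet. Otherwise a nonzero linear form would separate the hulls [19, Theorem 11.3]. This form would be maximized over one fiber and minimized over the other at $Q_{u,v}$. It would then vanish on both tangent spaces, which is impossible.

Near a common relative interior point, the intersection of the two affine hulls lies in both convex hulls. So $L_1=L_2$ on the intersection of the affine hulls, and the two functions have a common affine extension $L$ to $\mathbb A$.

The difference $L-F$ vanishes on both fibers, so its value and derivative vanish at $Q_{u,v}$. Thus $L(Q)=E_Q[\ell_{u,v}]$ on $\mathbb A$. Evaluating at $Q'$ proves (ii).

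**(ii) implies (iv).** Define the following elements of $L^\infty$, for $1\le i\le p$ and $1\le j\le q$:
$$f_0(u)=\ell_{u,v_0},\qquad f_i(u)=\dot m_{i,Q_{u,v_0}},\qquad h_0(v)=\ell_{u_0,v},\qquad h_j(v)=\dot g_{j,Q_{u_0,v}}.$$
Apply (5) at $Q_{u,v_0}$ and at $Q_{u_0,v}$. There are real coefficients such that
$$\ell_{u,v}=f_0(u)+\sum_{i=1}^p\alpha_i(u,v)f_i(u)=h_0(v)+\sum_{j=1}^q\beta_j(u,v)h_j(v).\tag{6}$$

*Step 1: solving for the coefficients.* For $f\in L^\infty$, write $\bar f=(\langle f,s_k\rangle)_k\in\mathbb R^{p+q}$. Let
$$c(u,v)=\det\big(\bar f_1(u),\dots,\bar f_p(u),\bar h_1(v),\dots,\bar h_q(v)\big).$$
We have $c(u_0,v_0)=1$, so $c\neq0$ on small balls. By Laplace expansion along the first $p$ columns, $c$ is a sum of $\binom{p+q}{p}$ products of a function of $u$ and a function of $v$.

Equation (6) gives $\sum_i\alpha_i\bar f_i-\sum_j\beta_j\bar h_j=\bar h_0-\bar f_0$. By Cramer's rule, $c\alpha_i$ is the determinant defining $c$ with its $i$th column replaced by $\bar h_0-\bar f_0$.

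Fix $u$. As functions of $v$, both $c$ and $c\alpha_i$ are then linear combinations of the maximal minors of $(\bar h_1,\dots,\bar h_q)$ and of $(\bar h_0,\dots,\bar h_q)$. These minors do not depend on $u$. Their number is
$$\binom{p+q}{q}+\binom{p+q}{q+1}=\binom{p+q+1}{p}.$$

*Step 2: separating the variables.* Set
$$T(u,v)=c(u,v)\,(\ell_{u,v},1)\in L^\infty\times\mathbb R.$$
Let $\mathcal L_g$ be the span of the functions $v\mapsto\Lambda(T(u,v))$, over all $u$ and all linear forms $\Lambda$. By Step 1 and the first expression in (6), $\mathcal L_g$ consists of $C^1$ functions and has dimension at most $\binom{p+q+1}{p}$. Symmetrically, the corresponding space $\mathcal L_m$ of functions of $u$ has dimension at most $\binom{p+q+1}{q}$.

Every finite-dimensional space of functions has an interpolation basis. So there are points $u_i,v_j$, a basis $(\xi_i)$ of $\mathcal L_m$ and a basis $(\zeta_j)$ of $\mathcal L_g$ such that $\xi_i(u_k)=\mathbf 1\{i=k\}$ and $\zeta_j(v_k)=\mathbf 1\{j=k\}$. Interpolating in each variable gives
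$$T(u,v)=\sum_{i,j}\zeta_j(v)\,\xi_i(u)\,T(u_i,v_j).$$

Define $(M_{ji},N_{ji})=T(u_i,v_j)$. Then
$$\zeta(v)^\top M\xi(u)=c(u,v)\,\ell_{u,v},\qquad \zeta(v)^\top N\xi(u)=c(u,v)\ne0.$$
Together with Lemma 1(b), this proves (2) and the uniqueness of $\phi$. Since $N_{ji}=c(u_i,v_j)$, Step 1 gives $\operatorname{rank}N\le\binom{p+q}{p}$.

*Step 3: the eigenvector equations.* Property (ii) gives
$$\zeta(v)^\top\big(E_Q[M]-F(Q)N\big)\,\xi(m(Q))=0\qquad\text{for every }v.$$
Taking $v=v_j$ for each $j$ yields the first equation in (1). The second is symmetric. ∎

### A.3 Proof of Corollary 1

**Dependence on means.** Suppose that $E_Q[M]=E_{Q'}[M]$. Multiply this matrix by $\zeta(g(Q'))^\top$ on the left and by $\xi(m(Q))$ on the right. By (1),
$$\big(F(Q)-F(Q')\big)\,\zeta(g(Q'))^\top N\,\xi(m(Q))=0.$$
Hence $F(Q)=F(Q')$.

**Rank drop.** Fix $Q$, and write $\xi=\xi(m(Q))$ and $\zeta=\zeta(g(Q))$. Let $B=E_Q[M]-F(Q)N$ have rank $r$. Choose coordinate selection matrices $J_1,J_2$ such that $J_1^\top BJ_2$ is an invertible $r\times r$ submatrix. Since $B\xi=0$ and $\zeta^\top B=0$,
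$$\det\big([J_1,\zeta]^\top(B-\tau N)[J_2,\xi]\big)=-\tau\,(\zeta^\top N\xi)\det(J_1^\top BJ_2)+O(\tau^2).$$
Thus $B-\tau N$ has rank greater than $r$ for small $\tau\ne0$.

**The polynomial.** The matrix $E_{Q_\theta}[M]-tN$ is affine in $(\theta,t)$. Let $r^*$ be its largest rank, and let $R(\theta,t)$ be an $r^*\times r^*$ minor that is not identically zero. By the rank drop, $R(\theta,F(Q_\theta))=0$. By multilinearity of the determinant, $\deg_tR\le\operatorname{rank}N$.

**Sharpness.** Put $d=p+q$. Let $Z\in\mathbb R^d$ be bounded with nonsingular covariance, and let $\theta=E_Q[Z]$. Choose $Q_0$ so that the polynomial $y^d+\theta_1y^{d-1}+\dots+\theta_d$ has distinct real roots.

Let $m$ list the coefficients of the monic factor containing the $p$ smallest roots, and let $g$ list those of the other factor. The factors are coprime, so $(m,g)\mapsto\theta$ is a local diffeomorphism and Assumption 1 holds. Let $F=-m_1$ be the sum of the $p$ smallest roots.

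Both $\theta$ and $F$ are affine in $m$ for fixed $g$, and affine in $g$ for fixed $m$. The same is therefore true of $E_Q[\ell_{u,v}]-F(Q)$, because $\ell_{u,v}$ is affine in $Z$. This difference vanishes to first order at $(m,g)=(u,v)$, so it vanishes on both fibers. Property (ii) follows.

The generic polynomial of degree $d$ has the full symmetric group as its Galois group over $\mathbb R(\theta)$. The conjugates of $F$ are thus the $\binom dp$ distinct sums of $p$ roots, and its degree is $\binom dp$. ∎

### A.4 Proof of Theorem 2

Sufficiency follows from Theorem 1. Suppose that $F$ is doubly robust.

**The second derivative.** Let $Q$ have nuisances $(u,v)$. By (5), $\partial_v\ell=\kappa\,\dot m_Q$ and $\partial_u\ell=\kappa'\,\dot g_Q$ for some scalars $\kappa,\kappa'$. By Lemma 1(b), $DF_Q[s]=\langle\ell_{m(Q),g(Q)},s\rangle$. Differentiate again. Symmetry of the second derivative forces $\kappa=\kappa'$, so
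$$D^2F_Q[s,s']=\kappa\big(\langle\dot m_Q,s\rangle\langle\dot g_Q,s'\rangle+\langle\dot g_Q,s\rangle\langle\dot m_Q,s'\rangle\big).\tag{7}$$
By hypothesis, $\kappa\ne0$ near $Q_0$.

**Two families of planes.** Put $V(u,v)=(\ell_{u,v},1)$. By (5) and $\kappa\neq0$, the spaces
$$E_u=\operatorname{span}_vV(u,v),\qquad G_v=\operatorname{span}_uV(u,v)$$
are two-dimensional. We claim that $E_u\cap E_{u'}=\{0\}$ for distinct $u,u'$ in a small ball.

Otherwise, the vectors of $E_u+E_{u'}$ with last coordinate zero form a space of dimension at most two. This space contains $f_1(u)$, $f_1(u')$ and $\ell_{u',v_0}-\ell_{u,v_0}$. The first is $\dot m_{Q_{u,v_0}}$, and the third is a nonzero multiple of $\dot g_{Q_{u,v_0}}$. These two span the space, so $f_1(u')$ has mean zero under $Q_{u,v_0}$. But Taylor's formula for $m$ gives, uniformly on a small ball,
$$u-u'=E_{Q_{u,v_0}}[f_1(u')]+O(|u-u'|^2).$$
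This is a contradiction. In the same way, $G_v\cap G_{v'}=\{0\}$ for $v\ne v'$.

**The tensor structure.** Fix distinct $u_1,u_2,u_3$. Each $G_v$ is spanned by $V(u_1,v)$ and $V(u_2,v)$. Hence every $V(u,v)$ lies in the four-dimensional space $W=E_{u_1}\oplus E_{u_2}$.

The plane $E_{u_3}$ is the graph of an isomorphism from $E_{u_1}$ to $E_{u_2}$. We can therefore identify $W$ with $\mathbb R^2\otimes\mathbb R^2$ so that $E_{u_k}=b_k\otimes\mathbb R^2$, where $b_1,b_2$ is a basis and $b_3=b_1+b_2$.

Write $V(u_k,v)=b_k\otimes y_k$ with $y_k\ne0$. The third vector is a combination of the first two, so $y_1,y_2,y_3$ are proportional. Thus $G_v=\mathbb R^2\otimes\zeta(v)$ with $\zeta(v)=y_1$. Distinct values of $v$ give nonproportional vectors $\zeta(v)$. The same argument with three of these planes gives $E_u=\xi(u)\otimes\mathbb R^2$, where we normalize by $V(u,v_0)=\xi(u)\otimes\zeta(v_0)$.

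The maps $\xi,\zeta$ are $C^1$, and $V(u,v)$ is proportional to $\xi(u)\otimes\zeta(v)$. The inclusion $W\subset L^\infty\times\mathbb R$ defines $2\times2$ matrices $M,N$ whose four pairs $(M_{ji},N_{ji})$ are linearly independent. They satisfy (2). Equation (1) follows from property (ii), since the vectors $\xi(u)$ span $\mathbb R^2$ and so do the vectors $\zeta(v)$.

**The two cases.** Since $\zeta(v_0)^\top N\xi(u_0)\ne0$, we can choose bases in which $\xi(u_0)$ and $\zeta(v_0)$ are multiples of $(1,0)$ and $N=\operatorname{diag}(1,\varepsilon)$ with $\varepsilon\in\{0,1\}$. Taking $\xi_2/\xi_1$ and $\zeta_2/\zeta_1$ as the new nuisances gives (3).

If $\varepsilon=1$, then $S_1$, $S_2$ and $S_0-S_3$ are linearly independent, and $F$ is an eigenvalue of $E_Q[M]$. Hence
$$\big(2F-E_Q[S_0+S_3]\big)^2=\big(E_Q[S_0-S_3]\big)^2+4\,E_Q[S_1]\,E_Q[S_2].$$
Choose a finite-dimensional submodel on which the three means on the right are linearly independent affine functions. The right side then homogenizes to a quadratic form of rank three. It is not a square, so $F$ is irrational.

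A doubly robust estimating function that is affine in each nuisance would give a representation with $\xi=(1,u)$, $\zeta=(1,v)$ and $\operatorname{rank}N=1$. By Appendix A.3, $F$ would then be rational. ∎

## B Additional technical details

### B.1 Proof of Proposition 1

**Necessity.** By Corollary 1, $F$ is a continuous root of a nonzero polynomial. Take the square-free part of this polynomial, and a small ball on which its discriminant and leading coefficient do not vanish. On that ball $F$ is a single branch, so it is semialgebraic.

Let $Q$ have nuisances $(u,v)$. Consider the affine subspace of all $Q'$ such that $E_{Q'}[\ell_{u,v'}-\ell_{u,v}]=0$ for every $v'$. It contains the fiber $\{m=u\}$. For $Q'$ in this subspace and near $Q$,
$$F(Q')=E_{Q'}[\ell_{u,g(Q')}]=E_{Q'}[\ell_{u,v}],$$
which is affine in $Q'$. The symmetric construction gives a subspace containing $\{g=v\}$. The directions of the two subspaces contain the tangent spaces of the fibers, so together they span all directions.

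**Sufficiency.** We use two standard facts. A semialgebraic family of nonempty sets has a semialgebraic selection [20]. A semialgebraic map on an open set is analytic on a dense open subset [17].

Use affine coordinates $\theta\in\mathbb R^d$. By passing to smaller subspaces, we may take the two directions at $\theta$ to be complementary. They are then the range and kernel of a projection matrix. The set of admissible pairs of a point and a projection is semialgebraic. So there is a ball, centered at some $\theta_0$, on which both $F$ and a selection $\Pi(\theta)$ are analytic. By analyticity, $F$ is affine on the whole intersection of each selected subspace with this ball.

Write $\Pi_0=\Pi(\theta_0)$. For $u\in\ker\Pi_0$ and $y\in\operatorname{range}\Pi_0$, consider
$$(u,y)\longmapsto\theta_0+u+\Pi(\theta_0+u)\,y.$$
Its derivative at zero is $(u,y)\mapsto u+y$, so it is a local diffeomorphism. Let $m(\theta)$ be the $u$-coordinate of its inverse. Each fiber of $m$ is an open piece of a selected subspace. Define $g$ in the same way, with $I-\Pi$ in place of $\Pi$.

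The derivative of $(m,g)$ at $\theta_0$ is $(I-\Pi_0,\Pi_0)$, so Assumption 1 holds. The first-order Taylor approximation of $F$ at a point is exact on every subspace through that point on which $F$ is affine. Hence $\ell_{u,v}$ satisfies property (ii). ∎

### B.2 A transcendence lemma

**Lemma 2.** *Let $\Phi$ be the standard normal distribution function and let $y\ne0$. No nonzero polynomial $R$ satisfies $R(\Phi(x),\Phi(x+y))=0$ for all $x$ in an interval.*

*Proof.* By analyticity, the relation would hold for all real $x$. As $x\to-\infty$,
$$\log\big(\Phi(x)^i\,\Phi(x+y)^j\big)=-(i+j)x^2/2-jxy+O(\log|x|).$$
Distinct pairs $(i,j)$ give distinct orders of magnitude. One monomial of $R$ therefore dominates all the others, a contradiction. ∎

### B.3 Proof of Proposition 2

For sufficiency, take $U=\zeta^\top M\xi$.

For necessity, choose a score $s_0$ with $\langle\dot F_{Q_0},s_0\rangle=1$ that is orthogonal to $\dot m_{Q_0}$ and $\dot g_{Q_0}$. By the implicit function theorem, there is a unique small number $\tilde F(Q)$ such that
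$$Q^\circ=Q-\tilde F(Q)\,s_0Q_0\in\mathcal H.$$
Put $\tilde m(Q)=m(Q^\circ)$ and $\tilde g(Q)=g(Q^\circ)$. By the chain rule, $\tilde F,\tilde m,\tilde g$ are regular and have the same influence functions at $Q_0$ as $F,m,g$.

For $(u,v)$ near $(u_0,v_0)$, take $Q\in\mathcal H$ near $Q_0$ with these nuisances. Lemma 1(a) gives
$$U(\cdot\,;u,v)\in\operatorname{span}(\dot F_Q,\dot m_Q)\cap\operatorname{span}(\dot F_Q,\dot g_Q)=\mathbb R\,\dot F_Q.$$
We can thus normalize $U$ so that $\langle U,s_0\rangle=1$. For every $Q$ we then have $E_Q[U]=E_{Q^\circ}[U]+\tilde F(Q)$. So $U$ satisfies property (ii) for $(\tilde F,\tilde m,\tilde g)$. Theorem 1 gives the required representation, because $\tilde F=0$, $\tilde m=m$ and $\tilde g=g$ on $\mathcal H$.

In the probit model, $\mathcal H$ is the surface $\Phi^{-1}(\mu_2)-\Phi^{-1}(\mu_1)=y$, with $y\ne0$, in a three-dimensional simplex. If an estimating function existed, Corollary 1 would give a nonzero polynomial with $R(Q,\tilde F(Q))=0$. Write $R=t^jR_1$ with $R_1(\cdot,0)\not\equiv0$. Then $R_1(Q,\tilde F(Q))=0$ off $\mathcal H$, so by continuity $R_1(Q,0)=0$ on $\mathcal H$.

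This is a nonzero polynomial relation among $e_1,\mu_1,\mu_2$ on $\mathcal H$. Fixing a generic value of $e_1$ contradicts Lemma 2. ∎

### B.4 Proof of Theorem 3

Put $w_a(e)=\delta_a(e)/e_a$ and $r_a=e_a\mu_a$, so that $F=w(e)^\top r$. The coordinates $e$ and $r$ are linear in $Q$. Because the conditional variances are positive, $r$ can be varied freely while $e$ is held fixed.

Differentiate the identity $e^\top w(e)=1$ along a direction $b$ with $\sum_ab_a=0$. This gives $e^\top Dw(e)[b]=-w(e)^\top b$. The vector $w(e)$ is nonzero and vanishes outside $\mathcal C$, so its entries are not all equal. Hence, throughout the open simplex,
$$e^\top Dw(e)\ne0.\tag{8}$$

**Part (i), necessity.** Let $\mathcal S$ be the space of scores that leave $e$ unchanged. The functional $F$ is affine along $\mathcal S$. By (8), its mixed second derivative in $e$ and $r$ is nonzero.

Formula (7) therefore holds with $\kappa\ne0$, and $\langle\dot m_Q,s\rangle\langle\dot g_Q,s\rangle=0$ for all $s\in\mathcal S$. So one of the two linear forms vanishes on $\mathcal S$. They do not both vanish, since the mixed derivative is nonzero. Exchanging the nuisances if needed, suppose that $\dot m_{Q_0}$ does not vanish on $\mathcal S$. By continuity the same holds for $Q$ near $Q_0$, and so $\dot g_Q$ vanishes on $\mathcal S$.

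Define a linear map $\Gamma:L^\infty\to\mathbb R^K$ by
$$\Gamma(f)_a=\frac{\operatorname{Cov}_{Q_0}(f,Y\mid A=a)}{\operatorname{Var}_{Q_0}(Y\mid A=a)}.$$
The influence function $\dot F_Q$ equals $w_A(e)Y$ plus a function of $A$. Hence $\Gamma(\ell_{m(Q),g(Q)})=w(e)$. Differentiating along $\mathcal S$ gives $\Gamma(\partial_u\ell)=0$, so
$$w(e)=\Gamma(\ell_{u_0,g(Q)}).$$
By (5), these vectors lie on one affine line. By analyticity, all values of $w$ lie on that line.

Write $w(e)=k+h(e)\lambda$. Since $w$ is not constant and is supported on $\mathcal C$, both $k$ and $\lambda$ are supported on $\mathcal C$. By (8), $\lambda^\top e\ne0$ on the open simplex, so we may take $\lambda\ge0$. The identity $e^\top w(e)=1$ gives $h(e)=(1-k^\top e)/\lambda^\top e$, which is (4).

**Part (i), sufficiency.** Take
$$m=\frac{E_Q[\lambda_AY]}{E_Q[\lambda_A]},\qquad g=\frac{E_Q[1-k_A]}{E_Q[\lambda_A]},\qquad \phi=k_AY+(1-k_A)u+v\lambda_A(Y-u).$$
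Then $E_Q[\phi]-F(Q)=E_Q[\lambda_A]\,(v-g)(m-u)$, which gives property (ii).

The influence function of $g$ is proportional to $1-k_A-g\lambda_A$. This is a function of $A$ and equals one outside $\mathcal C$. The influence function of $m$ is proportional to $\lambda_A(Y-m)$, which is not a function of $A$. The two are therefore linearly independent.

**Part (ii).** If $\delta$ is symmetric, the line containing the values of $w$ is invariant under permutations of $\mathcal C$. Each permutation maps $\lambda$ to a multiple of itself. Since $\lambda\ge0$, it must be constant on $\mathcal C$. Averaging a point of the line over all permutations gives a point of the line that is constant on $\mathcal C$. So $w_a(e)$ is the same for all $a\in\mathcal C$, and $e^\top w(e)=1$ gives $w_a(e)=1/\sum_{b\in\mathcal C}e_b$.

**Part (iii).** Let $\mathcal C=\{1,2\}$, so that $K\ge3$. Put $H_{ab}=\Phi((\nu_a-\nu_b)/\sqrt2)$, so that $\delta_1=H_{12}$. Suppose that the SPV is doubly robust.

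Apply Corollary 1 to a submodel with affine coordinates $(e_1,\dots,e_{K-1},r)$. The function $F$ is algebraic, and hence so is $e_1\,\partial F/\partial r_1=\delta_1(e)$. The functions $e_a(\nu)$ and $H_{ab}(\nu)$ are analytic on $\mathbb R^K$, so the resulting polynomial relation holds for all $\nu$. Thus $H_{12}$ is algebraic over the field generated by $e_1(\nu),\dots,e_K(\nu)$.

This field is invariant under relabeling, so every $H_{ab}$ is algebraic over it. Its transcendence degree is $K-1$. The $K$ functions
$$H_{12},\ H_{23},\ \dots,\ H_{K-1,K},\ H_{13}$$
therefore satisfy a nonzero polynomial relation.

Fix the differences $\nu_2-\nu_3,\dots,\nu_{K-1}-\nu_K$ at generic values, so that $\nu_2\ne\nu_3$ and the polynomial remains nonzero in $H_{12}$ and $H_{13}$. With $x=(\nu_1-\nu_2)/\sqrt2$ and $y=(\nu_2-\nu_3)/\sqrt2$, we obtain a polynomial relation between $\Phi(x)$ and $\Phi(x+y)$. This contradicts Lemma 2. ∎
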